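# Stochastic Group Steiner Tree with Non-Uniform Inflation: Approximability Between Polylogarithmic and Label Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Group Steiner Tree problem in two-stage stochastic optimization with *non-uniform inflation*. Each edge has a Monday cost and an unrelated Tuesday cost, both known in advance. On Tuesday a collection of vertex groups is drawn from an explicitly given distribution, and the edges bought over the two days must connect the root to every group. Polylogarithmic approximations are known for singleton groups (Gupta, Hajiaghayi and Kumar, APPROX 2007) and for a single stage.

We show that the combined problem has an intermediate approximation threshold. For instances of size $n$, we give a randomized $2^{O(\sqrt{\log n})}$-approximation on trees with arbitrary costs, and on general graphs with polynomially bounded inflation. Both guarantees extend to any fixed number of stages. Conversely, even for two stages on a tree, no ratio $2^{\log^{1/2-\eta}n}$ with fixed $\eta>0$ is achievable unless NP has quasi-polynomial time algorithms. Under the Projection Games Conjecture as well, the lower bound becomes $2^{\Omega(\sqrt{\log n})}$. Unconditionally, the natural two-stage LP has integrality gap $2^{\Theta(\sqrt{\log n})}$ on trees.

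## 1 Introduction

The problem in this paper can be described informally as follows. *On Monday we see a graph with a root $r$, two cost functions $c_M$ and $c_T$ on its edges, and a distribution $\pi$ over scenarios, each of which is a list of groups of vertices. We buy edges $E_M$ at Monday's prices. On Tuesday a scenario $\omega$ is revealed, and we buy further edges $E_T(\omega)$ at Tuesday's prices, so that $r$ reaches at least one vertex of each group of $\omega$. How small can we make*

$$c_M(E_M)+\mathbf E_{\omega\leftarrow\pi}[\,c_T(E_T(\omega))\,]\quad?$$

Gupta, Hajiaghayi and Kumar [12] studied this cost model for Steiner tree, where the groups are single vertices, and found two regimes. When $c_T$ is fixed, there is a polylogarithmic approximation. When $c_T$ depends on the scenario, the problem is as hard as Label Cover, and so is hard to approximate within $2^{\log^{1-\eta}n}$.

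This raises a general question about the model. If Tuesday's costs are fixed, does non-uniform inflation cost only polylogarithmic factors in network design? Group Steiner Tree is the natural test. It generalizes both Steiner Tree and Set Cover, each of which tolerates non-uniform inflation [12, 19, 22], and it has a polylogarithmic approximation itself [10].

We show that the answer is no, and that the problem belongs to neither regime. Throughout, scenarios are listed explicitly, $n$ counts vertices, edges, scenarios and groups, and $\lambda\ge1$ is the largest factor by which the cost of an edge increases. Section 2 defines the $k$-stage problem and its LP.

**Theorem 1 (Algorithm).** *For $k$-stage stochastic Group Steiner Tree with non-uniform inflation, randomized algorithms achieve the following ratios relative to the natural LP.*

*(a) On trees, $k\cdot2^{O(\sqrt{\log n})}$, for arbitrary costs, in expected polynomial time.*

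*(b) On general graphs, for each fixed $k$, $2^{O(\sqrt{\log(n\lambda)})}$, in expected time polynomial in the input size and $\lambda$.*

Ratios of this form are usually temporary. For instance, the $\exp(O(\sqrt{\log n\log\log n}))$ ratio for multicommodity Cost-Distance [5] was soon improved to a polylogarithmic one [7]. Our main result is that no such improvement is possible here.

**Theorem 2 (Hardness).** *The two-stage problem has no polynomial-time approximation with ratio*

*(a) $2^{\log^{1/2-\eta}n}$, for any fixed $\eta>0$, unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$;*

*(b) $2^{c\sqrt{\log n/\log\log n}}$, for some $c>0$, under the Exponential Time Hypothesis;*

*(c) $2^{c\sqrt{\log n}}$, for some $c>0$, if the Projection Games Conjecture holds and $NP\not\subseteq DTIME(n^{O(\log n)})$.*

*This holds even when the graph is a tree, the scenarios are equally likely, and each edge either keeps its cost or inflates by one common factor $\lambda\le n$.*

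The reduction is deterministic, so the randomized versions of these assumptions rule out randomized algorithms. On trees the single-stage problem has an $O(\log^2n)$-approximation [10], so the jump in difficulty is caused by the second stage. We know of no earlier network design problem whose approximability was shown to lie strictly between the polylogarithmic and Label Cover ranges.

For the LP we obtain the matching bound with no assumption.

**Theorem 3 (Integrality Gap).** *There is an infinite family of two-stage instances on trees, with $\lambda\le n$, on which the natural LP has integrality gap $2^{\Omega(\sqrt{\log n})}$.*

**Our Techniques.** The rounding of Garg, Konjevod and Ravi [10] correlates the edges of a path according to how the LP values decrease along it. Monday's purchase must serve many scenarios, whose flows decrease at different places. We round flow values to powers of $K$ and reduce the height of the tree to $O(\log_Kn)$. This leaves $2^{O(\log_Kn)}$ patterns of decrease, and we prepare for all of them. The loss is roughly $\mathrm{poly}(K)\cdot2^{O(\log_Kn)}$, and we take $K\approx2^{\sqrt{\log n}}$. A similar count, of the orders in which the $k$ costs can grow along a path, takes us from graphs to trees.

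For the lower bound we build a gadget in which each item bought on Monday can serve three clients. If the underlying Label Cover instance is far from satisfiable, then in a solution that is cheap on Tuesday almost no item serves all three. We compose the gadget $L$ times and show that the losses of $3/2$ multiply. The gadget must tolerate cheating by a factor $2^{\Theta(L)}$, which calls for size about $2^{\Theta(L)}$. The composed instance then has size about $2^{\Theta(L^2)}$.

### 1.1 Related Work

**Stochastic Problems.** Set Cover, Vertex Cover and Facility Location with non-uniform costs are treated in [19, 22]. Haeupler, Hershkowitz and Zuzic [15] give a polylogarithmic approximation for demand-robust Group Steiner Tree when each scenario inflates all edges equally.

Under uniform inflation $c_T=\sigma c_M$, with $\sigma\geq 1$, our problem also has a polylogarithmic ratio, by a standard variant of boosted sampling [13]. Choose $t$ uniformly from $\{1,\dots,\lceil\sigma\rceil\}$. Feed $t-1$ sampled scenarios on Monday, and the true scenario on Tuesday, to the online algorithm of Alon et al. [1], whose competitive ratio $\rho$ is polylogarithmic. Each day's expected cost is at most the expected online cost on $\lceil\sigma\rceil$ samples, which is at most $2\rho\,\mathsf{OPT}$.

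**Group Steiner and Cost-Distance Problems.** The best previous hardness we know for our problem is the $\log^{2-\eta}n$ bound inherited from Halperin and Krauthgamer [16]. Composing Label Cover gadgets along a tree is their idea. Their gap grows linearly with the height, whereas ours grows exponentially. A recent preprint [23] announces superpolylogarithmic hardness for Directed Steiner Tree and node-weighted Group Steiner Tree; both problems have polylogarithmic approximations on trees.

With one group per scenario, the two-stage problem becomes a case of buy-at-bulk set connectivity, by the reduction in [12]. For that problem Chekuri and Jain [8] give a ratio polylogarithmic in the size and the demands. Gholami and Hajiaghayi [11] recently gave a logarithmic ratio for terminal pairs.

**Random Partitions.** Following the mixture metrics of [14], we combine several costs into one length function, to which we apply the following standard result.

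**Theorem 4 (Random Partitions [3]).** *Given a graph on at most $n$ vertices with nonnegative edge lengths, and $\Delta>0$, one can sample in polynomial time a partition of the vertices with two properties. Vertices in a common cluster are at distance at most $\Delta$, and an edge of length $w$ is cut with probability $O(w\log n/\Delta)$.*

## 2 The Problem and Its LP Relaxation

A $k$-stage instance has a connected undirected graph $G=(V,E)$, a root $r$, nonnegative cost functions $c_1,\dots,c_k$, and a *scenario tree* $\mathcal S$. Each node $\nu$ of $\mathcal S$ has a stage $j(\nu)$, which is its level: the root has stage 1 and all leaves have stage $k$. It also has a probability $\pi_\nu>0$. The root has probability 1, and the probability of an internal node is the sum over its children.

Each leaf $\omega$ lists some nonempty groups $g\subseteq V$, and each such pair $d=(\omega,g)$ is a *demand*. We write $\nu_j(d)$ for the stage-$j$ node on the path to $\omega$, and say that $d$ is *under* these nodes.

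A solution gives a set $E_\nu\subseteq E$ for each $\nu$, such that $\bigcup_jE_{\nu_j(d)}$ connects $r$ to some vertex of $g$, for every demand $d=(\omega,g)$. Its cost is $\sum_\nu\pi_\nu c_{j(\nu)}(E_\nu)$. For $k=2$ we have $c_1=c_M$ and $c_2=c_T$.

Let $n$ be $|V|+|E|+|\mathcal S|$ plus the number of demands. Let $\lambda\ge1$ be the least number with $c_j\le\lambda c_i$ for all $i<j$; it must be finite in Theorem 1(b). Logarithms are to base 2 unless marked.

Form a multigraph $\widehat G$ by replacing each edge $e$ with $k$ parallel edges $(e,j)$, where $(e,j)$ has *stage* $j$ and cost $c_j(e)$. For a path $P$ in $\widehat G$, let $c_j(P)$ be the cost of its stage-$j$ edges. Let $\mathbb P_d$ be the set of simple paths in $\widehat G$ from the group of $d$ to $r$. The natural relaxation is

$$
\begin{aligned}
\min\quad&\textstyle\sum_\nu\pi_\nu\;c_{j(\nu)}\cdot x^\nu&&&&\text{(LP)}\\
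\text{s.t.}\quad&\textstyle\sum_{P\in\mathbb P_d}f^d_P=1&&\text{for all }d\\
&\textstyle\sum_{P\in\mathbb P_d:\,P\ni(e,j)}f^d_P\le x^{\nu_j(d)}_e&&\text{for all }d,e,j\\
&x,f\ge0.
\end{aligned}
$$

Solving its edge-flow form and decomposing the flows gives, in polynomial time, an optimal solution with polynomially many paths.

Our rounding procedures are feasible with probability at least $7/8$ and have explicit bounds on their expected cost. By Markov's inequality, $O(1)$ expected repetitions produce a feasible solution costing at most 8 times that bound.

## 3 Observations and Reductions

For a rooted tree $\mathcal T$, let $\mathcal T_z$ be the subtree rooted at $z$. Every node counts as an ancestor of itself. A distribution $\mu$ on the nodes describes a unit flow to the root, of which $\mu(\mathcal T_z)$ passes through $z$.

### 3.1 Oblivious Thresholds: A Useful Subroutine

The next lemma rounds a flow on a tree without seeing the flow.

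**Lemma 1 (Threshold Lemma).** *Let $\mathcal T$ have $m$ nodes and height at most $H$. Let $K\ge2$ be an integer, $h=\lceil\log_K2m\rceil$, and $0<\delta\le1/2$. In time polynomial in $m$, $K$, $2^{H+h}$ and $\log(1/\delta)$, one can sample thresholds $\theta_z\in(0,\infty]$ for the non-root nodes such that:*

*(a) $\Pr[\theta_z\le t]\le\alpha t$ for all $z$ and $t\ge0$, where $\alpha=O(K\,2^{H+h}(H+1)\log(1/\delta))$.*

*(b) For each fixed distribution $\mu$ on the nodes, with probability at least $1-\delta$ there is a node $v$ with $\mu(v)>0$ such that $\theta_z\le\mu(\mathcal T_z)$ for every non-root ancestor $z$ of $v$.*

*Proof.* A *copy* of a node $z$ at depth $\ell$ is a tuple $(z;i_1,\dots,i_\ell)$ of integers with $0\le i_1\le\dots\le i_\ell\le h$; we put $i_0=0$. Its parent is the copy of the parent of $z$ obtained by dropping $i_\ell$. Each node has at most $\binom{H+h}{h}\le2^{H+h}$ copies.

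In one *trial*, the root is alive. Each copy whose parent is alive becomes alive independently with probability $K^{-(i_\ell-i_{\ell-1})}$. So a copy is alive with overall probability $K^{-i_\ell}$.

Run $R=\lceil2(H+1)\ln(1/\delta)\rceil$ independent trials. Let $\theta_z$ be the least value of $K^{-i_\ell-1}$ over copies of $z$ alive in some trial, or $\infty$ if there are none. A copy with $K^{-i_\ell-1}\le t$ is alive in a given trial with probability at most $Kt$. A union bound gives (a) with $\alpha=RK2^{H+h}$.

For (b), call $v$ *heavy* if $\mu(v)\ge1/(2m)$. The heavy nodes have total mass at least $1/2$. For each ancestor $z$ of a heavy node, define $i(z)\in\{0,\dots,h\}$ by

$$K^{-i(z)-1}<\mu(\mathcal T_z)\le K^{-i(z)}=:\xi_z .$$

These integers start at 0 and do not decrease going down the tree, so they single out one copy of each such $z$. Let $A_z$ be the event that this copy is alive in a given trial. If $A_v$ occurs for a heavy $v$, then $v$ is as required.

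We have $\Pr[A_v]=\xi_v$ and $\Pr[A_v\cap A_w]=\xi_v\xi_w/\xi_{\mathrm{lca}(v,w)}$. Put $Y=\sum_{v\text{ heavy}}\mu(v)\mathbf 1[A_v]/\xi_v$. Then $\mathbf E[Y]\ge1/2$, and

$$\mathbf E[Y^2]=\sum_{v,w\text{ heavy}}\frac{\mu(v)\mu(w)}{\xi_{\mathrm{lca}(v,w)}}\le\sum_{v\text{ heavy}}\mu(v)\sum_{z\text{ ancestor of }v}\frac{\mu(\mathcal T_z)}{\xi_z}\le(H+1)\,\mathbf E[Y].$$

Hence a trial succeeds with probability $\Pr[Y>0]\ge\mathbf E[Y]^2/\mathbf E[Y^2]\ge1/(2(H+1))$. All $R$ trials fail with probability at most $\delta$. □

On the copies singled out by one $\mu$, a trial is the rounding of [10], and the second-moment analysis is standard (see [21]). The copies are what allow one set of thresholds to serve every $\mu$.

### 3.2 Reducing the Height

We need a height reduction that does not look at the costs; compare [6].

**Lemma 2.** *Let $G$ be a tree rooted at $r$, let $K\ge2$, and put $H=\lfloor\log_K|V|\rfloor+1$. One can efficiently build a tree $\mathcal T$ on $V$, rooted at $r$ and of height at most $H$, in which the parent of each $z\ne r$ is a proper $G$-ancestor of $z$. If $Q_z$ is the path in $G$ from $z$ to this parent, then each edge lies on at most $KH$ of the paths $Q_z$.*

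*Proof.* We process connected pieces in rounds, starting with the components of $G-r$. For a piece $C$, let $a(C)$ be the $G$-parent of its top vertex. This vertex will already belong to $\mathcal T$.

Repeatedly mark a deepest vertex whose remaining subtree in $C$ has more than $|C|/K$ vertices, and set that subtree aside. This marks a nonempty set $S$ of at most $K$ vertices, and each component of $C-S$ has at most $|C|/K$ vertices. Make the vertices of $S$ children of $a(C)$, and pass the components $C'$ of $C-S$ to the next round. Note that $a(C')\in S\cup\{a(C)\}$.

There are at most $H$ rounds, and each increases the height by at most one. The paths created for $C$ use only parent edges of vertices of $C$. So each edge lies on at most $K$ paths per round. □

## 4 An Algorithm for Stochastic Group Steiner Tree

We apply Lemma 1 once to an auxiliary tree, and let all scenario nodes share the resulting thresholds. Throughout, $\delta=1/(8n)$.

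### 4.1 Rounding on Trees

*Proof of Theorem 1(a).* Let $(x,f)$ solve (LP). Apply Lemmas 2 and 1 with $K=2^{\lceil\sqrt{\log n}\rceil}$. Then $H,h=O(\sqrt{\log n})$ and $\alpha=2^{O(\sqrt{\log n})}$. Set

$$E_\nu=\{e:\ \theta_z\le k\,x^\nu_e\text{ for some }z\text{ with }e\in Q_z\}.$$

We have $\Pr[e\in E_\nu]\le KH\alpha k\,x^\nu_e$, which gives the cost bound.

For a demand $d$, let $\mu_d(v)$ be the amount of its flow that starts at $v$. With probability at least $7/8$, Lemma 1(b) supplies a node $v$ for every $\mu_d$, and this node lies in the group of $d$. The path in $G$ from $v$ to $r$ is the concatenation of the paths $Q_z$ over the non-root $\mathcal T$-ancestors $z$ of $v$.

Take an edge $e$ of one such $Q_z$. All flow that starts in $\mathcal T_z$ crosses $e$, so

$$\theta_z\le\mu_d(\mathcal T_z)\le\textstyle\sum_jx_e^{\nu_j(d)}.$$

Thus $e\in E_{\nu_j(d)}$ for some $j$, and the demand is satisfied. □

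This rounding never uses the costs. Theorem 1(a) therefore holds even when they depend on the scenario.

### 4.2 Rounding on Graphs with Bounded Costs

For the rest of this section $k$ is fixed, and hidden constants may depend on it.

**Theorem 5.** *Let $(x,f)$ be feasible for (LP), with all flow paths in a subgraph $\widehat G'$ of $\widehat G$ whose costs lie in $\{0,1,\dots,W\}$, where $W\geq1$. In expected time polynomial in the input size and $W$, one can sample sets $E_\nu$ that are feasible with probability at least $7/8$ and satisfy*

$$\mathbf E[c_{j(\nu)}(E_\nu)]\le\beta\;c_{j(\nu)}\cdot x^\nu\quad\text{for all }\nu,\qquad\text{where }\beta=2^{O(\sqrt{\log(nW)})}.$$

*Only edges of $\widehat G'$ are bought, and only at nodes with a demand under them.*

We work in $\widehat G'$. Put $K=2^{\lceil\sqrt{\log(nW)}\rceil}$, $h_0=\lceil\log_K(nW)\rceil$ and $H_0=k(h_0+1)$.

**Scales.** A *scale* is a vector $\sigma\in\{0,1,K,\dots,K^{h_0}\}^k$. To *raise* a coordinate is to replace it by the next value in this list. At scale $\sigma$, give the edge $(e,j)$ length $c_j(e)/\sigma_j$. If $\sigma_j=0$, this means that free stage-$j$ edges have length 0 and the other stage-$j$ edges are absent.

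For each scale, draw a partition $\Pi_\sigma$ from Theorem 4. We take $\Delta=O(H_0\log n)$ large enough that a fixed path of length at most $k$ is cut with probability at most $1/(4(H_0+1))$.

**The Chain of a Path.** Let $P$ be a flow path, read from its start $s$ towards $r$. Begin with $\sigma^0=0$. Given $\sigma^i$, let $P^i$ be the longest prefix of $P$ with $c_j(P^i)\le\sigma^i_j$ for all $j$.

If $P^i=P$, stop and put $t=i$. Otherwise let $\bar P^i$ be $P^i$ together with the next edge, and let $j$ be the stage of that edge. Then $\sigma^i_j<c_j(\bar P^i)\le nW$, so we may raise coordinate $j$ to obtain $\sigma^{i+1}$. Clearly $t\le H_0$.

**Lemma 3.** *For all $i<t$ and all $j$, we have $\sigma^{i+1}_j\le K\,c_j(\bar P^i)$.*

*Proof.* Suppose $\sigma^{i+1}_j>0$, and let $i'\le i$ be the last step up to $i$ at which coordinate $j$ was raised. The integer $c_j(\bar P^{i'})$ exceeds $\sigma^{i'}_j$. It is therefore at least $\max(1,\sigma_j^{i'})\ge\sigma^{i+1}_j/K$. Finally, $\bar P^{i'}$ is a prefix of $\bar P^i$. □

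Call $P$ *intact* if, for every $i\le t$, the prefix $P^i$ lies in one cluster of $\Pi_{\sigma^i}$. At scale $\sigma^i$ this prefix has length at most $k$. So $P$ is intact with probability at least $3/4$.

**The Auxiliary Tree.** A *descent* is a nonempty sequence of scales in which each term is obtained from the next by raising one coordinate. The number of descents is at most

$$\Gamma=(h_0+2)^k(k+1)^{H_0}=2^{O(\sqrt{\log(nW)})}.$$

The tree has a root, and a node $(\gamma,C)$ whenever the following hold: $\gamma$ is a descent, $C$ is a cell of the common refinement of the partitions $\Pi_\sigma$ for $\sigma\in\gamma$, and $C$ lies in the cluster of $r$ at the first scale of $\gamma$. Parents and *representatives* are assigned as follows.

- Nodes with $|\gamma|=1$ are children of the root. They and the root have representative $r$.
- If $|\gamma|\ge2$, the parent is obtained by deleting the last term of $\gamma$ and taking the cell that contains $C$. The representative is any vertex of $C$. We call these nodes *inner*.
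- If $\gamma$ ends in the scale 0, we attach to $(\gamma,C)$ one leaf for each $s\in C$, with representative $s$.

For a child $z$ of the root, let $Q_z$ be empty and put $\sigma(z)=0$. For any other non-root node $z$, let $\sigma(z)$ be the last scale in its parent's descent. Let $Q_z$ be a shortest path at that scale between the representatives of $z$ and its parent. These two vertices share a cluster of $\Pi_{\sigma(z)}$, so

$$c_j(Q_z)\le\Delta\,\sigma_j(z)\quad\text{for all }j.\tag{4.1}$$

In particular, $Q_z$ is free unless $z$ is inner.

An intact path $P$ with start $s$ determines nodes $z^i=((\sigma^t,\dots,\sigma^i),C^i)$ for $0\le i\le t$, where $C^i$ is the cell containing $s$. These nodes exist because $P^t=P$ contains both $s$ and $r$. Since $P^i$ is a prefix of $P^{i+1},\dots,P^t$, all its vertices lie in $C^i$. We map $P$ to the leaf for $s$ below $z^0$.

Repeat this construction $R_0=\lceil\log8n\rceil$ times with independent partitions, and identify the roots to obtain $\mathcal T$. By Markov's inequality, at least half of a given demand's flow is intact in a given repetition with probability at least $1/2$. So with probability at least $7/8$ every demand has such a repetition, and we resample until this holds.

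For each demand $d$, fix one such repetition. Draw a path from $f^d$ conditioned on being intact there, and let $\mu_d$ be the distribution of its leaf. Write $E(C)$ for the edges of $G$ with an endpoint in $C$.

**Lemma 4 (Charging Lemma).** *For every inner node $z=(\gamma,C)$, demand $d$ and stage $j$,*

$$\sigma_j(z)\,\mu_d(\mathcal T_z)\le2K\sum_{e\in E(C)}c_j(e)\,x_e^{\nu_j(d)}.$$

*Proof.* If $P$ is mapped into $\mathcal T_z$, then $z=z^i$ for some $i<t$, and $\sigma(z)=\sigma^{i+1}$. Every edge of $\bar P^i$ has an endpoint in $C$. Lemma 3 therefore gives

$$\sigma_j(z)\le K\sum_{e\in E(C):\,(e,j)\in P}c_j(e).$$

The path $P$ has conditional probability at most $2f^d_P$. Multiply by this probability, sum over such paths, and apply the capacity constraints of (LP). □

*Proof of Theorem 5.* The tree $\mathcal T$ has height at most $H_0+2$ and $O(nR_0\Gamma)$ nodes. Lemma 1 gives thresholds with $\alpha=2^{O(\sqrt{\log(nW)})}$. At node $\nu$, buy the stage-$j(\nu)$ edges of every $Q_z$ for which

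$$\theta_z\le\max_{d\text{ under }\nu}\mu_d(\mathcal T_z),$$

where an empty maximum is 0.

With probability at least $7/8$, Lemma 1(b) supplies a leaf for every demand $d$, whose representative is in the group of $d$. For each non-root ancestor $z$ of this leaf and each $j$, the stage-$j$ part of $Q_z$ is bought at $\nu_j(d)$. These paths join the group to $r$, so the solution is feasible.

Now fix $\nu$ and let $j=j(\nu)$. The bound in Lemma 4 is the same for all demands under $\nu$. Together with (4.1) and Lemma 1(a), it gives

$$\mathbf E[c_j(E_\nu)]\le2K\Delta\alpha\sum_{(\gamma,C)\text{ inner}}\ \sum_{e\in E(C)}c_j(e)x^\nu_e\le4K\Delta\alpha R_0\Gamma\;c_j\cdot x^\nu.$$

The last step holds because the cells of one descent in one repetition are disjoint, so an edge touches at most two of them. □

### 4.3 From Bounded Costs to Bounded Inflation

*Proof of Theorem 1(b).* Let $(x,f)$ be optimal for (LP), with value $Z$. Call a non-root scenario node *rare* if its probability is less than $1/(n\lambda)$ times that of its parent. Cutting rare nodes from their parents splits $\mathcal S$ into pieces. Assign each demand to the piece containing its leaf.

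For each rare $\nu$, add to $x^\nu$ the original vectors $x^{\nu'}$ of its proper ancestors. For the demands in the piece topped by $\nu$, move all flow from stages before $j(\nu)$ to the parallel edges of stage $j(\nu)$. The solution stays feasible, and its value grows by at most

$$\sum_{\nu'}n\cdot\frac{\pi_{\nu'}}{n\lambda}\cdot\lambda\;c_{j(\nu')}\cdot x^{\nu'}=Z.$$

Each demand now uses capacity only in its own piece, so we can round the pieces separately.

Fix a piece. Let $\pi_0$ be the probability of its top node, and $Z'$ its contribution to the objective. Keep only its demands, and delete from $\widehat G$ all stages before that of its top node. If $Z'=0$, every flow path is free, and we buy one for each demand.

Otherwise, put $\Lambda=(n\lambda)^k$. Every node of the piece has probability at least $\pi_0/\Lambda$. Hence an edge of cost more than $2kn\Lambda Z'/\pi_0$ carries at most $1/(2kn)$ of any demand's flow. Delete all such edges and the flow paths through them. As $\widehat G$ has at most $kn$ edges, each demand keeps at least half of its flow. Rescale the flows to value 1, and double $x$.

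Let $u=Z'/(\pi_0n)$, and apply Theorem 5 with the integer costs $\lfloor c_j(e)/u\rfloor\le W:=\lceil2kn^2\Lambda\rceil$. Rounding down understates the cost of each $E_\nu$ by at most $un$, and the probabilities in the piece sum to at most $k\pi_0$. So the expected true cost is at most

$$2\beta Z'+k\pi_0un=(2\beta+k)Z'.$$

Finally, $\log(nW)=O(\log(n\lambda))$, and the values $Z'$ sum to at most $2Z$. □

## 5 Reduction from Label Cover

**Definition 6 (Label Cover).** *An instance $\Psi$ consists of a bipartite multigraph with sides $U,U'$ and edge multiset $\Phi$, in which every vertex has degree $D$, and a nonempty relation $R_\varphi\subseteq\mathbb Z_q\times\mathbb Z_q$ for each constraint $\varphi\in\Phi$. A labeling $A:U\cup U'\to\mathbb Z_q$ satisfies $\varphi=uv$ if $(A(u),A(v))\in R_\varphi$. The value $\mathrm{val}(\Psi)$ is the largest fraction of constraints that a labeling satisfies. The size is $N=q|\Phi|$, which we assume is at least 2.*

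Equal degrees can be arranged in any biregular instance. If the degrees on $U$ and $U'$ are $d_1$ and $d_2$, make $d_1$ clones of each vertex of $U$ and $d_2$ clones of each vertex of $U'$. Impose each constraint on all pairs of clones. Picking a random clone of every vertex shows that the value is unchanged.

**Theorem 7 ([2, 20]; see [9] for regularity).** *For every $\ell\ge1$, a 3SAT formula with $m$ clauses can be transformed in time $m^{O(\ell)}$ into a Label Cover instance of size $m^{O(\ell)}$. Its value is 1 if the formula is satisfiable, and at most $2^{-\ell}$ otherwise.*

We also use the usual list-decoding bound. Lists $\mathcal L(w)\subseteq\mathbb Z_q$ are said to satisfy $\varphi=uv$ if $\mathcal L(u)\times\mathcal L(v)$ meets $R_\varphi$.

**Lemma 5.** *If $\mathrm{val}(\Psi)\le\varepsilon$, then lists of total size $S$ satisfy at most $\varepsilon^{1/3}(DS+|\Phi|)$ constraints.*

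*Proof.* At most $\varepsilon^{1/3}DS$ constraints touch a vertex whose list is longer than $\varepsilon^{-1/3}$. Choose a random label from each nonempty list. Each remaining constraint satisfied by the lists is satisfied by this labeling with probability at least $\varepsilon^{2/3}$. So there are at most $\varepsilon^{1/3}|\Phi|$ of them. □

### 5.1 The Construction

**The Gadget.** The set of *clients* is $X=\{0,1,2\}\times\mathbb Z_q\times\Phi$, so $|X|=3N$. The first coordinate of a client is its *type*.

An *item* is a tuple $(p,\varphi,a,b)$ with $p\in\mathbb Z_q$, $\varphi\in\Phi$ and $(a,b)\in R_\varphi$. We call $p$ its *shift*. The item *covers* one client of each type:

$$(0,p,\varphi),\qquad(1,p+a,\varphi),\qquad(2,p+b,\varphi).$$

The clients are partitioned into $3N/D$ *blocks* of size $D$. For $\varphi=uv$ with $u\in U$, the clients $(0,s,\varphi)$, $(1,s,\varphi)$ and $(2,s,\varphi)$ belong to the blocks $[0,s,u]$, $[1,s,u]$ and $[2,s,v]$ respectively.

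**The Tree.** Fix $L\ge2$ and put $\lambda=(3N/D)^L$. The vertices are the sequences of items $(z_1,\dots,z_i)$ for $0\le i\le L$, together with the pairs $(z_1,\dots,z_{i-1};p)$ for $1\le i\le L$ and $p\in\mathbb Z_q$. The root is the empty sequence. Level $i$ has two kinds of edges.

| Edge | Endpoints | Monday cost | Tuesday cost |
|---|---|---|---|
| *shift edge* | $(z_{<i})$ and $(z_{<i};p)$ | $D^{-(i-1)}$ | $D^{-(i-1)}$ |
| *item edge* | $(z_{<i};\text{shift of }z_i)$ and $(z_{\le i})$ | $N^{-i}$ | $\lambda N^{-i}$ |

**The Scenarios.** Each tuple $y=(y_1,\dots,y_L)\in X^L$ names a group. It consists of the leaves $(z_1,\dots,z_L)$ such that $z_i$ covers $y_i$ for all $i$. Groups are nonempty because the relations are.

A scenario is a tuple of blocks $(B_1,\dots,B_L)$, and it demands all the groups $y\in B_1\times\dots\times B_L$. There are exactly $\lambda$ scenarios, and they are equally likely. Each $y$ belongs to exactly one of them.

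Call this instance $\mathcal I(\Psi,L)$. It has size $n=N^{O(L)}$ and the restricted form stated in Theorem 2.

### 5.2 Completeness

**Lemma 6.** *If $\mathrm{val}(\Psi)=1$, then $\mathcal I(\Psi,L)$ has a solution of cost $2L$.*

*Proof.* Let $A$ be a satisfying labeling. Call the $N$ items $(p,\varphi,A(u),A(v))$, where $\varphi=uv$, *honest*. Each client is covered by exactly one honest item. Moreover, the honest items covering a block $B$ have a common shift $p(B)$. It is $s$ for $[0,s,u]$, $s-A(u)$ for $[1,s,u]$, and $s-A(v)$ for $[2,s,v]$.

On Monday, buy the item edge into every nonempty sequence of honest items. Level $i$ has $N^i$ such edges, of total cost 1.

In scenario $(B_1,\dots,B_L)$, buy the shift edge into $(z_{<i};p(B_i))$ whenever each $z_j$ with $j<i$ is an honest item covering a client of $B_j$. Level $i$ has $D^{i-1}$ such edges, again of total cost 1. Every group of the scenario is now connected through its honest leaf. □

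### 5.3 Soundness

**Lemma 7.** *If $\mathrm{val}(\Psi)\le\varepsilon:=2^{-7L}$, then every solution of $\mathcal I(\Psi,L)$ costs at least $C:=\frac12(3/2)^L$.*

*Proof.* Suppose that some solution costs less than $C$, and note that $C\ge1$. Call an edge *available* in a scenario if it is bought on Monday or in that scenario.

Buying an item edge in even one scenario contributes its full Monday cost to the objective. A shift edge has the same cost on both days. So for each level $i$:

**(i)** fewer than $CN^i$ item edges of level $i$ are ever bought;

**(ii)** there are at most $CD^{i-1}\lambda$ pairs consisting of a scenario and a level-$i$ shift edge available in it.

For each group $y$, fix a leaf $z(y)$ of the group that is connected to the root in the scenario of $y$.

Call $y$ *bad at level $i$* if $y_i$ has type 0 and there are groups $y',y''$ such that

$$z(y')=z(y'')=z(y),\qquad y'_{>i}=y''_{>i}=y_{>i},$$

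with $y'_i$ of type 1 and $y''_i$ of type 2. A group that is bad at no level is *good*.

*Step 1: each leaf is chosen by at most $2^L$ good groups.* Given the leaf $z(y)$, the group $y$ is determined by the types of its coordinates. Reveal these types from $L$ down to 1. Among good groups with the same leaf and the same $y_{>i}$, at most two types occur in coordinate $i$. Indeed, if all three occurred, the group with type 0 would be bad. This gives the bound $2^L$.

*Step 2: counting contexts.* Fix a level $i$. The *context* of a group $y$ is the pair

$$\kappa(y)=(z_{<i}(y),\,y_{>i}).$$

By (i), at most $CN^{i-1}$ prefixes $z_{<i}(y)$ occur; for $i=1$ this holds because $C\ge1$. So the number of contexts that occur is at most

$$CN^{i-1}(3N)^{L-i}\le C(3N)^L/N.\tag{5.1}$$

For such a context $\kappa$, define

$$\mathcal P_\kappa=\{(\text{block of }y_i,\ \text{shift of }z_i(y)):\ \kappa(y)=\kappa\}.$$

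Consider a triple $(\kappa,B,p)$ with $(B,p)\in\mathcal P_\kappa$, witnessed by a group $y$. The triple is determined by the scenario of $y$, the level-$i$ shift edge on the path to $z(y)$, and the suffix $y_{>i}$. That edge is available in that scenario, and the scenario leaves $D^{L-i}$ choices for the suffix. By (ii),

$$\sum_\kappa|\mathcal P_\kappa|\le CD^{i-1}\lambda\cdot D^{L-i}=C(3N)^L/D.\tag{5.2}$$

*Step 3: decoding.* For each context $\kappa$ and shift $p$, define lists for $u\in U$ and $v\in U'$ by

$$\mathcal L_{\kappa,p}(u)=\{a:([1,p+a,u],p)\in\mathcal P_\kappa\},\qquad\mathcal L_{\kappa,p}(v)=\{b:([2,p+b,v],p)\in\mathcal P_\kappa\}.$$

Each member of $\mathcal P_\kappa$ creates at most one list entry, over all shifts and vertices together. Apply Lemma 5 to every pair $(\kappa,p)$, and use (5.1) and (5.2). The number of triples $(\kappa,p,\varphi)$ for which $\mathcal L_{\kappa,p}$ satisfies $\varphi$ is then at most

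$$\varepsilon^{1/3}\sum_\kappa\big(D|\mathcal P_\kappa|+N\big)\le2\varepsilon^{1/3}C(3N)^L.\tag{5.3}$$

Let $y$ be bad at level $i$, with context $\kappa$ and $z_i(y)=(p,\varphi,a,b)$, where $\varphi=uv$. Its witnesses $y',y''$ have the same context and the same $i$th item. They satisfy $y'_i=(1,p+a,\varphi)$ and $y''_i=(2,p+b,\varphi)$. Hence $a\in\mathcal L_{\kappa,p}(u)$ and $b\in\mathcal L_{\kappa,p}(v)$. Since $(a,b)\in R_\varphi$, the triple $(\kappa,p,\varphi)$ is counted in (5.3).

This triple determines $y_{>i}$ and $y_i=(0,p,\varphi)$. It leaves at most $3^{i-1}$ choices for $y_{<i}$, because those clients are covered by the items listed in $\kappa$.

*Step 4: conclusion.* Summing over the levels, the fraction of the $(3N)^L$ groups that are bad is at most

$$\sum_{i=1}^L3^{i-1}\cdot2\varepsilon^{1/3}C\le3^L\varepsilon^{1/3}C=\frac12\Big(\frac{9/2}{2^{7/3}}\Big)^L\le\frac12.$$

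By Step 1, the good groups use at least $\frac12(3N)^L/2^L=CN^L$ distinct leaves. Each of these needs its own level-$L$ item edge, which contradicts (i). □

### 5.4 Setting the Parameters

We use the Projection Games Conjecture of Moshkovitz [18] only in the following form. For some $c_0>0$, there is a polynomial-time reduction from $m$-clause 3SAT to biregular Label Cover of size $m^{O(1)}$, with value 1 in the satisfiable case and at most $m^{-c_0}$ otherwise.

*Proof of Theorem 2.* By Lemmas 6 and 7, any ratio below $(3/2)^L/(4L)$ distinguishes value 1 from value at most $2^{-7L}$. For large $L$ this gap is $2^{\Omega(L)}$. Starting from Theorem 7 with $\ell=7L$, we have $\log n=O(L^2\log m)$, and the reduction takes time $2^{O(L^2\log m)}$.

(a) We may assume $\eta<1/2$. Take $L=\lceil\log^{1/\eta}m\rceil$. The reduction runs in quasi-polynomial time, and $\log n=O(L^{2+\eta})$. Hence $\log^{1/2-\eta}n=o(L)$.

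(b) Take $L=\lceil m^{1/3}\rceil$. Then $\log n=O(L^2\log L)$, so $\sqrt{\log n/\log\log n}=O(L)$. For small enough $c$, the stated ratio would decide 3SAT in time $2^{O(m^{2/3}\log m)}$. By the sparsification lemma [17], this contradicts the Exponential Time Hypothesis.

(c) Use the conjectured reduction, with $L=\lfloor(c_0\log m)/7\rfloor$. Now $\log n=O(L^2)$, so the gap is $2^{\Omega(\sqrt{\log n})}$. The reduction takes time $m^{O(\log m)}$. □

In Lemma 6 every scenario pays the same amount. Theorem 2 therefore also holds for the demand-robust objective, in which the worst scenario replaces the expectation. So, under the same assumptions, the polylogarithmic guarantee of [15] cannot extend to non-uniform inflation.

## 6 Summary and Open Problems

We showed that two-stage stochastic Group Steiner Tree with non-uniform inflation has approximation threshold $2^{(\log n)^{1/2\pm o(1)}}$, assuming the randomized Exponential Time Hypothesis. This holds on trees, and on general graphs with polynomially bounded inflation.

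Two gaps remain. First, the exact order $\sqrt{\log n}$ in the hardness exponent relies on the Projection Games Conjecture. Under the Exponential Time Hypothesis we lose a factor $\sqrt{\log\log n}$ in the exponent. Can this loss be avoided? Second, our ratio on general graphs depends on $\lambda$. Can that dependence be removed for two stages?

## A The Integrality Gap

We apply the construction of Section 5 to the explicit game $\mathrm{CHSH}_q$ (see [4]).

*Proof of Theorem 3.* Choose a prime $q$ between $2^{14L+2}$ and $2^{14L+3}$. Let $U$ and $U'$ be copies of $\mathbb Z_q$. For every pair $(u,v)\in U\times U'$, impose the constraint $a+b=u\cdot v$. Then $D=q$ and $N=q^3$, so $\mathcal I(\Psi,L)$ has size $n=2^{O(L^2)}$.

*Integral cost.* The constraints satisfied by a labeling contain no 4-cycle, since a 4-cycle on $u\ne u'$ and $v\ne v'$ would give $(u-u')(v-v')=0$. By the Kővári–Sós–Turán bound, there are at most $q^{3/2}+q$ such constraints. So $\mathrm{val}(\Psi)\le2/\sqrt q\le2^{-7L}$. By Lemma 7, every integral solution costs at least $\frac12(3/2)^L$.

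*Fractional cost.* There are $qN$ items, and each client is covered by exactly $q$ of them. Let every group send its unit of flow uniformly from its $q^L$ leaves, using item edges on Monday and shift edges on Tuesday.

A group sends at most $q^{-i}$ through any level-$i$ item edge. Give this capacity to all $(qN)^i$ such edges on Monday. The cost is 1 per level.

Now fix a scenario $(B_1,\dots,B_L)$. The shift of a uniformly random item covering a client of $B_i$ has a distribution $\zeta_i$ that depends only on $B_i$. It is the point mass at $s$ for a block $[0,s,u]$, and it is uniform for the other two types.

It therefore suffices to give the shift edge into $(z_{<i};p)$ capacity $q^{-(i-1)}\zeta_i(p)$ whenever each $z_j$ with $j<i$ covers a client of $B_j$. There are $(Dq)^{i-1}$ such prefixes. So the level-$i$ capacities sum to $D^{i-1}$, and they cost 1.

The LP value is thus at most $2L$, and the gap is at least $(3/2)^L/(4L)=2^{\Omega(\sqrt{\log n})}$. □
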